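# Exact metric projections from inertial Mann relaxed CQ steps

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial Mann relaxed CQ algorithm replaces the projection onto a convex set by a damped projection onto a half-space. We ask when repeating this step converges to the metric projection of the starting point. We give a complete answer, without inertia and with a constant Mann parameter, for constraints given by a norm or gauge on $\mathbb R^M$. The dual ball must be perfectly centered, and the Mann parameter must not exceed a constant determined by its faces. For the $\ell_1$ ball with zero initial velocity, constant inertial and Mann parameters $\sigma$ and $\alpha$ give the metric projection in every dimension and from every starting point if and only if $4\sigma\alpha(1-\alpha)\le(1-\sigma)^2(1-2\alpha)$. The same inequality decides whether a CQ algorithm with increasingly many such steps per gradient step solves every $\ell_1$-constrained least squares problem.

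**Keywords:** metric projection; Mann iteration; inertial technique; split feasibility problem; perfectly centered polytope

**Mathematics Subject Classification:** 47J25, 52B11, 65K05, 90C25

## 1. Introduction

Let $C=\{c\le0\}$ and $Q=\{q\le0\}$ be nonempty level sets of convex functions on Euclidean spaces, and let $\mathcal A$ be a matrix. The split feasibility problem (SFP) of Censor and Elfving [9] is to find a point of

$$\Omega=\{\mu\in C:\mathcal A\mu\in Q\}.\tag{1.1}$$

In 2002, Byrne [8] introduced the CQ algorithm, which uses the metric projections $P_C$ and $P_Q$. In 2004, Yang [20], following Fukushima [15], replaced $C$ and $Q$ by half-spaces. At a point $\nu_n$ these are

$$C_n=\{\mu:c(\nu_n)\le\langle u_n,\nu_n-\mu\rangle\},\qquad Q_n=\{y:q(\mathcal A\nu_n)\le\langle v_n,\mathcal A\nu_n-y\rangle\},\tag{1.2}$$

where $u_n\in\partial c(\nu_n)$ and $v_n\in\partial q(\mathcal A\nu_n)$.

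In 2023, Suantai, Peeyada, Fulga and Cholamjiak [19] combined these half-spaces with inertia and Mann's iteration:

$$\begin{cases}\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1}),\\ z_n=P_{C_n}\big(\nu_n-\lambda_n\mathcal A^T(I-P_{Q_n})\mathcal A\nu_n\big),\\ \mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nz_n.\end{cases}\tag{1.3}$$

They studied convergence to some point of $\Omega$. They then trained a classifier with $c=\|\cdot\|_1-\gamma$, choosing $\alpha_n=1/2$ by experiment.

The Mann step has an unexpected effect on this constraint. Take $\gamma=4$ and $x=(12,12,1)$, so that $P_Cx=(2,2,0)$. Full projections onto the half-spaces $C_n$ give

$$(12,12,1)\mapsto(5,5,-6)\mapsto(1,1,-2)\in C,$$

and the coordinate that should vanish ends up the largest in modulus. Going only halfway at each step gives a sequence converging exactly to $(2,2,0)$. This suggests our question: *for which balls and which parameters do inertial Mann half-space steps recover the projection that they replace?*

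Such steps go back to Agmon [1], Motzkin and Schoenberg [16] and Polyak [17], and in general they find only a feasible point. The nearest point is usually obtained by adding the corrections of Halpern, Dykstra or Haugazeau (see [4]). Bauschke et al. [3] gave particular pairs of sets for which plain alternating projections suffice.

The closest results known to us concern infinitesimal steps. Efron et al. [13] showed that infinitesimal forward stagewise regression follows the Lasso path under a positive cone condition. Burger et al. [7] and Bungert et al. [6] gave sufficient conditions for the subgradient flow of a seminorm to follow its proximal path, and hence to pass through the projections onto its balls. Those conditions are not sufficient for any fixed positive Mann parameter (Remark 3.2).

In this paper we obtain a necessary and sufficient condition for a fixed Mann parameter without inertia, valid for all gauges on $\mathbb R^M$, together with a sufficient condition with inertia (Theorem 3.5). The geometric property that appears is perfect centering, which Broadie [5] introduced for polytopes in the study of antiprisms. For the $\ell_1$ ball we find the exact dimension-free region of inertial and Mann parameters (Theorem 3.8). No summability of the inertial terms is assumed. Section 4 applies this region to the training problem of [19].

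## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $K\subset\mathbb R^M$ is compact and convex with $0\in\operatorname{int}K$. Put

$$h(x)=\max_{u\in K}\langle u,x\rangle,\qquad h^\circ(w)=\min\{t\ge0:w\in tK\},\qquad C=C^\gamma=\{h\le\gamma\}\quad(\gamma>0).$$

We call $h$ a gauge. Every norm is a gauge, with dual unit ball $K$ and dual norm $h^\circ$. Since $\partial h(x)=\{u\in K:\langle u,x\rangle=h(x)\}$, whenever $\bigcap_j\partial h(y_j)\ne\emptyset$ and all $s_j>0$ we have

$$h\Big(\sum_js_jy_j\Big)=\sum_js_jh(y_j),\qquad\partial h\Big(\sum_js_jy_j\Big)=\bigcap_j\partial h(y_j).\tag{2.1}$$

A face is a nonempty convex extreme subset. We use the following facts from [18, Sections 11, 18 and 23]. The faces of $K$ are compact, their relative interiors partition $K$, and a face of a face is a face. Every proper face lies in $\partial h(p)$ for some $p\ne0$. Given $p$ with $h(p)=\gamma$, we write

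$$F=\partial h(p),\qquad N=\operatorname{cone}F=\{tu:t\ge0,\ u\in F\},\qquad\theta(w)=\langle w,p\rangle/\gamma.$$

Then $\theta=1$ on $F$ and $\theta=h^\circ$ on $N$. Moreover,

$$P_Cx=p\iff x-p\in N.\tag{2.2}$$

In particular, the fibers of $P_C$ are convex. If $G$ is a face of $F$ and the sum of two vectors of $N$ lies in $\operatorname{cone}G$, then both vectors lie in $\operatorname{cone}G$.

**Definition 2.1.** Let $b_G$ be the point of least Euclidean norm in a face $G$. The body $K$ is *perfectly centered* if $b_G\in\operatorname{ri}G$ and $\partial h(b_G)=G$ for every proper face $G$. We denote by $\alpha^*(K)$ the largest $a\in[0,1]$ such that

$$b_G-a\frac{\|b_G\|^2}{\|u\|^2}\,u\in\operatorname{cone}G\quad\text{for every proper face }G\text{ and every }u\in G.\tag{2.3}$$

These cones are closed and convex, so the numbers $a\in[0,1]$ satisfying (2.3) form the interval $[0,\alpha^*(K)]$. For polytopes, our definition of perfect centering agrees with that of [14].

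**Lemma 2.2.** [5, 12, 14] *Let $K$ be a polytope.*

(i) *$K$ is perfectly centered if and only if $b_G\in\operatorname{ri}G$ for every face $G$.*

(ii) *$K$ is perfectly centered if and only if its polar is.*

(iii) *Every $3$-polytope is combinatorially equivalent to a perfectly centered one, but some $4$-polytope is not.*

Part (ii) is [14, Corollary 2], and (iii) is proved in [12, Section 3]. Part (i) reconciles the definitions in [12] and [14], and we recall why it holds. Suppose every face contains its least-norm point in its relative interior, and let $G$ be a facet of a face $E$. The function $\langle\cdot,b_G\rangle$ equals $\|b_G\|^2$ on $G$ and takes the smaller value $\|b_E\|^2$ at $b_E$. It is therefore maximized over $E$ exactly on $G$. These faces $E$ generate the tangent cone of $K$ at $b_G$, so $\partial h(b_G)=G$.

**Lemma 2.3.** [10] *Let $S:\mathbb R^M\to\mathbb R^M$ be an averaged nonexpansive map with a fixed point. If $\sum_k\|\omega_{k+1}-S\omega_k\|<\infty$, then $\{\omega_k\}$ converges to a fixed point of $S$.*

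## 3. Main results

We take $c=h-\gamma$, remove the gradient term from (1.3), and start at rest from an arbitrary point.

**Algorithm 3.1.** Inertial Mann half-space iteration

**Initialization:** Take $x\in\mathbb R^M$ and set $\mu_0=\mu_1=x$. For $n\ge1$, perform the following steps.

**Step 1.** With $\sigma_n\in[0,1)$, compute $\nu_n=\mu_n+\sigma_n(\mu_n-\mu_{n-1})$.

**Step 2.** Choose $u_n\in\partial h(\nu_n)$ and compute $z_n=P_{C_n}\nu_n$, where $C_n=\{\mu:\langle u_n,\mu\rangle\le\gamma\}$.

**Step 3.** With $\alpha_n\in(0,1]$, compute $\mu_{n+1}=(1-\alpha_n)\nu_n+\alpha_nz_n$.

Put $d_n=\mu_{n-1}-\mu_n$. Then

$$\mu_{n+1}=\nu_n-m_nu_n,\qquad d_{n+1}=\sigma_nd_n+m_nu_n,\qquad m_n=\alpha_n\frac{[h(\nu_n)-\gamma]_+}{\|u_n\|^2},\tag{3.1}$$

with $m_n=0$ when $\nu_n\in C$. If $x\in C$, the sequence is constant.

We call a pair $(\sigma,\alpha)$ *exact* for $h$ if the choice $\sigma_n\equiv\sigma$, $\alpha_n\equiv\alpha$ gives $\mu_n\to P_Cx$ for every $x$ and every choice of subgradients. By scaling, this property does not depend on $\gamma$.

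**Lemma 3.2.** *Let $K$ be perfectly centered, let $h(p)=\gamma$, and put $\delta=\|b_F\|^2/\max_{v\in F}\|v\|^2$. If $w\in N$ and $u\in\partial h(p+w)$, then:*

(i) *$u\in F$ and $h(p+w)=\gamma+h(w)$;*

(ii) *$\delta\,\theta(w)\le h(w)/\|u\|^2\le\theta(w)$;*

(iii) *$w-a\,h(w)\|u\|^{-2}u\in N$ for $0\le a\le\alpha^*(K)$.*

*Proof.* We may assume $w\ne0$. We use a barycentric subdivision, which plays the role of the spectral decompositions in [6, 7]. The point $w/\theta(w)$ lies in the relative interior of a face $G_1$ of $F$. If it is not $b_{G_1}$, extend the ray from $b_{G_1}$ through it to the relative boundary of $G_1$. The endpoint lies in the relative interior of a face of smaller dimension, where we repeat the construction. This gives

$$w=\sum_{j=1}^ks_jb_{G_j},\qquad s_j>0,\qquad F\supset G_1\supset\dots\supset G_k.$$

Since $\partial h(b_{G_j})=G_j$, formula (2.1) yields

$$\partial h(p+w)=G_k,\qquad h(p+w)-\gamma=h(w)=\sum_js_j\|b_{G_j}\|^2.$$

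This proves (i) and shows that $u$ belongs to every $G_j$. Hence $\|b_F\|\le\|b_{G_j}\|\le\|u\|$, and (ii) follows from $\theta(w)=\sum_js_j$. Finally, (2.3) gives

$$w-a\frac{h(w)}{\|u\|^2}u=\sum_js_j\Big(b_{G_j}-a\frac{\|b_{G_j}\|^2}{\|u\|^2}u\Big)\in N.\qquad\square$$

**Lemma 3.3.** *Let $K$ be perfectly centered, $x\notin C$ and $p=P_Cx$. If $\nu_n-p\in N$ for all $n\ge1$, then for all $n\ge1$,*

$$P_C\mu_n=p,\qquad h(\mu_n-p)=h(\mu_n)-\gamma,\qquad h^\circ(\mu_{n+1}-p)\le(1-\delta\alpha_n)\,h^\circ(\mu_n-p).\tag{3.2}$$

*In particular, $\mu_n\to p$ if $\sum_n\alpha_n=\infty$.*

*Proof.* By Lemma 3.2(i), $u_n\in F$. Since $d_1=0$, (3.1) gives $d_n\in N$, and so $\mu_n-p=(\nu_n-p)+\sigma_nd_n\in N$. The two equalities now follow from (2.2) and Lemma 3.2(i). By Lemma 3.2(ii),

$$\theta(\mu_{n+1}-p)=\theta(\nu_n-p)-m_n\le(1-\delta\alpha_n)\theta(\nu_n-p)\le(1-\delta\alpha_n)\theta(\mu_n-p).\qquad\square$$

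The next lemma is the converse. Its proof compares the projections onto balls of all radii.

**Lemma 3.4.** *Let $\alpha\in(0,1]$. Suppose that*

$$P_{C^\gamma}\Big(x-\alpha\frac{h(x)-\gamma}{\|u\|^2}u\Big)=P_{C^\gamma}x\quad\text{whenever }0<\gamma<h(x)\text{ and }u\in\partial h(x).\tag{3.3}$$

*Then $K$ is perfectly centered and $\alpha\le\alpha^*(K)$.*

*Proof.* We first show that

$$\partial h(x)\subset\partial h(P_{C^\gamma}x)\quad\text{for }0<\gamma<h(x).\tag{3.4}$$

Let $D(y,\gamma)=\frac12\operatorname{dist}^2(y,C^\gamma)=\gamma^2D(y/\gamma,1)$. The function $D(\cdot,1)$ has continuous gradient $I-P_{C^1}$, so

$$\partial_\gamma D(y,\gamma)=-\gamma^{-1}\langle y-P_{C^\gamma}y,\,P_{C^\gamma}y\rangle.\tag{3.5}$$

Fix $x\ne0$ and $u\in\partial h(x)$. Put $p_\gamma=P_{C^\gamma}x$ and $g(\gamma)=\langle u,p_\gamma\rangle$. Take $\gamma_0\in(0,h(x))$ and set $t=\alpha(h(x)-\gamma_0)/\|u\|^2>0$. By (3.3) and convexity of the fibers, $P_{C^\gamma}(x-tu)=p_\gamma$ for all $\gamma\in(0,\gamma_0)$. On this interval,

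$$D(x-tu,\gamma)-D(x,\gamma)=t\,g(\gamma)-t\,h(x)+\tfrac12t^2\|u\|^2.$$

Thus $g$ is differentiable there, and (3.5) gives $g'(\gamma)=g(\gamma)/\gamma$. As $\gamma_0$ was arbitrary, $g(\gamma)/\gamma$ is constant on $(0,h(x))$. When $\gamma\uparrow h(x)$ we have $p_\gamma\to x$, so the constant is $1$. Therefore $\langle u,p_\gamma\rangle=\gamma=h(p_\gamma)$, which proves (3.4).

Next, let $h(p)=\gamma$ and $w\in N\setminus\{0\}$. By (2.2) and (3.4), $h(p+sw)=\gamma+s\max_{u\in F}\langle u,w\rangle$ for all $s>0$. Dividing by $s$ and letting $s\to\infty$ shows that $F\cap\partial h(w)\ne\emptyset$. By (2.1), this intersection is $\partial h(p+w)$, and $h(p+w)=\gamma+h(w)$. For every $u$ in the intersection, (3.3) gives $w-\alpha h(w)\|u\|^{-2}u\in N$. Consequently, if $G$ is a face of $F$ and $w\in\operatorname{cone}G$, then

$$\emptyset\ne F\cap\partial h(w)\subset G,\qquad w-\alpha\frac{h(w)}{\|u\|^2}u\in\operatorname{cone}G\quad\text{for }u\in F\cap\partial h(w).\tag{3.6}$$

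Finally, let $G$ be any proper face of $K$. Choose $p\neq0$ with $G\subset F=\partial h(p)$, and put $b=b_G$. Let $G'$ be the face of $G$ with $b\in\operatorname{ri}G'$. Minimality of $\|b\|$ gives $\langle u,b\rangle\ge\|b\|^2$ on $G$, with equality on $G'$. Applying (3.6) to $w=b$ and $G'$, we obtain $h(b)=\|b\|^2$. Hence

$$G\subset F\cap\partial h(b)\subset G'.$$

So $G=G'$ and $b\in\operatorname{ri}G$. The second part of (3.6) is now (2.3) with $a=\alpha$.

The proper face $E=\partial h(b)$ contains $b$ and lies in the hyperplane $\langle\cdot,b\rangle=\|b\|^2$, so $b_E=b$. The preceding argument, applied to $E$, gives $b\in\operatorname{ri}E$. Distinct faces have disjoint relative interiors, so $E=G$. $\square$

**Theorem 3.5.** *Let $h$ be a gauge on $\mathbb R^M$.*

(i) *For $\alpha\in(0,1]$, the pair $(0,\alpha)$ is exact if and only if $K$ is perfectly centered and $\alpha\le\alpha^*(K)$.*

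(ii) *Suppose that $K$ is perfectly centered and*

$$0\le\sigma_n\le\sigma<1,\qquad0<\alpha_n\le\alpha^*(K)\Big(\frac{1-\sigma}{1+\sigma}\Big)^2.$$

*Then every run of Algorithm 3.1 from $x\notin C$ satisfies (3.2), and it converges to $P_Cx$ if $\sum_n\alpha_n=\infty$.*

*Proof.* We begin with (ii). Put $p=P_Cx$, $w_n=\mu_n-p$ and $\tilde w_n=\nu_n-p$, and let

$$r=\frac{2\sigma}{1+\sigma},\qquad\beta=\frac{4\sigma}{(1+\sigma)^2}.$$

Then $0\le r\le\beta<1$, $\beta(1+\sigma)=2r$, $\beta\sigma=r^2$ and $\alpha_n\le(1-\beta)\alpha^*(K)$. We show by induction that $w_{n-1}$ and $e_n:=w_n-rw_{n-1}$ belong to $N$. This is clear for $n=1$.

If it holds for $n$, then $w_n\in N$ and

$$\bar w:=(1+\sigma)w_n-\sigma w_{n-1}=(1+\sigma)e_n+\sigma w_{n-1}\in N.$$

We have $\tilde w_n=(1-s)w_n+s\bar w$ for some $s\in[0,1]$, so $\tilde w_n\in N$. Lemma 3.2 gives

$$w_{n+1}-\beta\tilde w_n=(1-\beta)\Big(\tilde w_n-\frac{\alpha_n}{1-\beta}\frac{h(\tilde w_n)}{\|u_n\|^2}u_n\Big)\in N.$$

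Also $\beta\tilde w_n-rw_n=(1-s)(\beta-r)w_n+sre_n\in N$. Adding these two vectors shows that $e_{n+1}\in N$. This completes the induction, and Lemma 3.3 applies.

Sufficiency in (i) is the case $\sigma=0$ of (ii). Conversely, let $(0,\alpha)$ be exact, and let $x'$ be obtained from $x$ by one step. A run from $x'$ is the tail of a run from $x$, so $P_Cx'=P_Cx$. This is (3.3), and Lemma 3.4 applies. $\square$

**Remark 3.1.** A special choice of subgradients cannot remove the need for perfect centering. Suppose that, for one fixed selection of $\partial h$ and constant parameters $(0,\alpha)$, the limit is always $P_Cx$. Let $r_0$ and $r_1$ be the least and greatest norms of boundary points of $K$. At every point $x\notin C$ where $h$ is differentiable, the last argument gives

$$P_C\big(x-\alpha r_1^{-2}(h(x)-\gamma)u\big)=P_Cx,\qquad u=\nabla h(x).$$

Every subdifferential is the closed convex hull of limits of gradients [18, Theorem 25.6]. By continuity of $P_C$ and convexity of its fibers, the identity extends to all $x\notin C$ and $u\in\partial h(x)$. Hence (3.3) holds with $\alpha r_0^2/r_1^2$ in place of $\alpha$.

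We say that $h$ has the *nearest point property* if $(0,\alpha)$ is exact for some $\alpha\in(0,1]$.

**Corollary 3.6.** *Let $M\ge2$.*

(i) *A gauge that is differentiable away from $0$ has the nearest point property if and only if it is a multiple of the Euclidean norm.*

(ii) *If $C$ is a polytope, then $h$ has the property if and only if $C$ is perfectly centered. Thus every combinatorial type of $3$-polytope has a realization with the property, while some type of $4$-polytope has none.*

(iii) *The $\ell_s$ norm has the property if and only if $s\in\{1,2,\infty\}$. For the $\ell_1$ norm and $M\ge4$, the pair $(0,\alpha)$ is exact if and only if $\alpha\le M/(2M-2)$.*

*Proof.* (i) All proper faces of $K$ are points. Perfect centering therefore gives $h(u)=\|u\|^2$ on the boundary of $K$. Boundary points $u,v$ at angle $\varphi$ then satisfy $\|v\|\cos\varphi\le\|u\|$. Dividing the angle into $k\ge3$ equal parts gives $\|v\|\cos^k(\varphi/k)\le\|u\|$. Letting $k\to\infty$ shows that $K$ is a Euclidean ball about $0$. Conversely, such a ball is perfectly centered and has $\alpha^*=1$.

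(ii) If $K$ is perfectly centered, each $b_G$ lies in the relative interior of $\operatorname{cone}G$. There are finitely many faces, so $\alpha^*(K)>0$. Now use Lemma 2.2, since $C$ is a multiple of the polar of $K$.

(iii) The first assertion follows from (i) and (ii). For the second, $K=[-1,1]^M$. Up to symmetry, its proper faces are $G=\{1\}^k\times[-1,1]^{M-k}$ with $k\ge1$, and $\|b_G\|^2=k$. Vertices impose no restriction in (2.3). For $k<M$, that condition reads

$$a\le\frac{\|u\|^2}{k(1+t)},\qquad t=\max_{i>k}|u_i|.$$

Thus $\alpha^*(K)$ is the minimum of $(k+t^2)/(k(1+t))$ over $1\le k\le M-1$ and $0\le t\le1$. For $M\ge4$ it is attained at $k=M-1$, $t=1$. $\square$

Theorem 3.5 also identifies the limit of (1.3) itself for a class of split feasibility problems.

**Corollary 3.7.** *In (1.1), let $C=\mathbb R^M$, let $\mathcal A$ be invertible, and let $q(y)=\|y-\mathcal T\|_1-\gamma$ with $\gamma>0$. The following are equivalent.*

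(a) *For some constants $\alpha_n\equiv\alpha\in(0,1)$ and $\lambda_n\equiv\lambda>0$, every sequence generated by (1.3) with $\sigma_n\equiv0$ converges to $P_\Omega\mu_1$.*

(b) *The matrix $B=\mathcal A\mathcal A^T$ is strictly diagonally dominant.*

*Proof.* After translation by $\mathcal A^{-1}\mathcal T$, the scheme (1.3) is Algorithm 3.1 for $h=\|\mathcal A\cdot\|_1$, with $u_n=\mathcal A^Tv_n$. The Mann parameter of a nonzero step is

$$\alpha\lambda\frac{\|\mathcal A^Tv_n\|^2}{\|v_n\|^2}\in\big[\alpha\lambda\|\mathcal A^{-1}\|^{-2},\ \alpha\lambda\|\mathcal A\|^2\big].$$

As in Theorem 3.5, (a) implies (3.3) with parameter $\min\{1,\alpha\lambda\|\mathcal A^{-1}\|^{-2}\}$. So $K=\mathcal A^T[-1,1]^M$ is perfectly centered. Conversely, perfect centering gives (a) for small $\alpha\lambda$, by Theorem 3.5(ii).

By Lemma 2.2(i), perfect centering means that on each face of the cube the minimizer of $s^TBs$ is relatively interior. On the edges parallel to the $i$th axis, this says that $|\sum_{j\ne i}B_{ij}s_j|<B_{ii}$ for all signs $s_j$. Hence (b) is necessary. Under (b), a minimizer with a free coordinate $s_i=\pm1$ would satisfy $s_i(Bs)_i>0$. Moving that coordinate inward would decrease $s^TBs$, a contradiction. $\square$

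**Remark 3.2.** For the subgradient flow, weak diagonal dominance is enough; see [7] and [6, Proposition 3.7 and Theorem 4.5]. For example, the flow of $h(x)=|x_1|+|x_1+x_2|$ passes through $P_Cx$ for every $x\notin C$. Here $B_{11}=B_{12}=1$, so no pair $(0,\alpha)$ is exact.

We now determine the full range of parameters for the constraint used in [19]. Consider the condition

$$4\sigma\alpha(1-\alpha)\le(1-\sigma)^2(1-2\alpha).\tag{3.7}$$

**Theorem 3.8.** *Let $h=\|\cdot\|_1$, $\sigma\in[0,1)$ and $\alpha\in(0,1]$.*

(i) *Suppose that (3.7) holds, $0\le\sigma_n\le\sigma$ and $0<\alpha_n\le\alpha$. Then every run of Algorithm 3.1 from $x\notin C$ satisfies (3.2). In particular, if $p=P_Cx$ has $k$ nonzero entries, then*

$$\|\mu_n-p\|_1=\|\mu_n\|_1-\gamma,\qquad\|\mu_{n+1}-p\|_\infty\le\Big(1-\frac{k\alpha_n}M\Big)\|\mu_n-p\|_\infty.$$

(ii) *Suppose that (3.7) fails. For every sufficiently large $M$, there are $\gamma>0$ and $x\in\mathbb R^M$ such that every run with $\sigma_n\equiv\sigma$ and $\alpha_n\equiv\alpha$ converges to a point of $C$ different from $P_Cx$.*

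*Proof.* Put

$$R=\frac{1-\sigma}2-\alpha,\qquad\psi(\rho)=\rho\,(1-\sigma-\alpha-\sigma\alpha-\rho).$$

Expanding gives $4(\psi(R)-\sigma^2\alpha)=(1-\sigma)^2(1-2\alpha)-4\sigma\alpha(1-\alpha)$. Thus (3.7) is equivalent to $\psi(R)\ge\sigma^2\alpha$. Condition (3.7) also forces $\alpha\le1/2$, and then $2\sigma\alpha\le(1-\sigma)(1-2\alpha)$, which says that $R\ge0$.

When $\sigma_n\le\sigma$, we can use the weights $\tau_n=\sum_{j\ge n}\sigma_n\cdots\sigma_j$, as in Attouch and Cabot [2]. They satisfy $\tau_n=\sigma_n(1+\tau_{n+1})\le\sigma/(1-\sigma)$. Let $\hat\mu_n=\mu_n-\tau_nd_n$, the point that the sequence would reach by inertia alone. From (3.1),

$$\nu_n=\hat\mu_n+\sigma_n\tau_{n+1}d_n,\qquad\hat\mu_{n+1}=\hat\mu_n-(1+\tau_{n+1})m_nu_n.\tag{3.8}$$

(i) Here $\delta=k/M$, and $w\in N$ means that

$$\theta(w)\ge0,\qquad w_i=\theta(w)\operatorname{sign}p_i\ \text{ if }p_i\ne0,\qquad|w_i|\le\theta(w)\ \text{ if }p_i=0.\tag{3.9}$$

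Put $t_n=\theta(\nu_n-p)$ and $V_n=\theta(d_n)$. We prove by induction that

$$\hat\mu_n-p\in N,\qquad d_n\in N,\qquad\sigma^2V_n\le Rt_n.\tag{3.10}$$

This holds for $n=1$. Assume it for $n$. By (3.8), $\nu_n-p\in N$, so Lemma 3.2 gives $u_n\in F$ and $m_n\le\alpha t_n$. Hence $d_{n+1}\in N$. The vector $e=\nu_n-\hat\mu_{n+1}$ also lies in $N$, and

$$\theta(e)\le\frac{\sigma^2V_n+\alpha t_n}{1-\sigma}\le\frac{t_n}2.$$

Therefore $\hat\mu_{n+1}-p=(\nu_n-p)-e$ satisfies the first two conditions of (3.9).

To check the third, take $i$ with $p_i=0$, take $\varepsilon=\pm1$, and put $\ell(w)=\theta(w)-\varepsilon w_i$. Then $0\le\ell\le2\theta$ on $N$. If $\varepsilon(\nu_n)_i>0$, then $\ell(u_n)=0$, and (3.8) gives $\ell(\hat\mu_{n+1}-p)=\ell(\hat\mu_n-p)\ge0$. Otherwise $\ell(\nu_n-p)\ge t_n$, and so $\ell(\hat\mu_{n+1}-p)\ge t_n-2\theta(e)\ge0$. Thus $\hat\mu_{n+1}-p\in N$.

Finally, $V_{n+1}\le\sigma V_n+\alpha t_n$ and

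$$t_{n+1}=t_n-m_n-\sigma_{n+1}V_{n+1}\ge(1-\alpha-\sigma\alpha-R)t_n.$$

Using $\sigma^2\alpha\le\psi(R)$, we obtain

$$\sigma^2V_{n+1}\le(\sigma R+\sigma^2\alpha)t_n\le R(1-\alpha-\sigma\alpha-R)t_n\le Rt_{n+1}.$$

This proves (3.10), and Lemma 3.3 applies.

(ii) We now let $t_n$ and $V_n$ denote the solution of the scalar recursion

$$t_1=1,\quad V_1=0,\qquad V_{n+1}=\sigma V_n+\alpha t_n,\qquad t_{n+1}=(1-\alpha)t_n-\sigma V_{n+1}.$$

Put $\hat t_n=t_n-\sigma^2V_n/(1-\sigma)$ and $a_i=1+\sigma+\dots+\sigma^i$. Then

$$\hat t_{n+1}=t_n-\frac{\sigma^2V_n+\alpha t_n}{1-\sigma}=1-\frac\alpha{1-\sigma}\sum_{j\le n}t_j,\qquad t_n=1-\alpha\sum_{j<n}a_{n-j}t_j.\tag{3.11}$$

We claim that there is an index $J$ with $t_1,\dots,t_J>0$ and $2\hat t_{J+1}<t_J$. If not, induction gives $t_{n+1}\ge\hat t_{n+1}\ge t_n/2>0$ for all $n$. By (3.11), the numbers $\rho_n=\sigma^2V_n/t_n$ then lie in $[0,R]$. They satisfy

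$$\rho_1=0,\qquad\rho_{n+1}=\frac{\sigma\rho_n+\sigma^2\alpha}{1-\alpha-\sigma\alpha-\rho_n}.$$

On $[0,R]$ the denominator is at least $(1+\sigma)/2-\sigma\alpha>0$, so the right side is continuous and nondecreasing in $\rho_n$. Hence $\rho_n$ is nondecreasing and tends to some $\rho\le R$ with $\psi(\rho)=\sigma^2\alpha$. The function $\psi$ is concave and $\psi'(R)=\alpha(1-\sigma)>0$. Therefore $\psi(R)\ge\sigma^2\alpha$, contrary to the failure of (3.7). This proves the claim.

Since $0<t_J\le1$, we can choose $y\in(0,1)$ with $1-t_J<y<1-2\hat t_{J+1}$. For all sufficiently large $M\ge3$, the number $\eta=(M-1+y)/M$ satisfies

$$2\eta(1-\hat t_{J+1})>1+y.\tag{3.12}$$

Set

$$L=\frac6{1-\sigma},\qquad\gamma=(M-1)L,\qquad x=(L+1,\dots,L+1,y).$$

By (2.2) and (3.9), $P_Cx=p=(L,\dots,L,0)$. For any run, (3.1) gives

$$\nu_n=x-\sum_{j<n}a_{n-j}m_ju_j.\tag{3.13}$$

Put $S_n=\sum_{j<n}a_{n-j}m_j$. We show inductively that $\sum_{j<n}m_j\le5$ and that the first $M-1$ entries of each $u_j$, $j<n$, equal $1$. If this holds for $n$, then $S_n<L$. The first $M-1$ entries of $\nu_n$ are $L+1-S_n>0$, so those of $u_n$ equal $1$. Moreover,

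$$h(\nu_n)-\gamma\le(M-1)(1-S_n)+1+S_n=M-(M-2)S_n.$$

Hence $m_n\le M/(M-1)<2$, and $m_n=0$ unless $S_n<3$. Since $\sum_{j<n}m_j\le S_n$, the induction is complete.

By (3.13) and dominated convergence, $\nu_n$ and $\mu_n$ converge to

$$\mu_\infty=x-\frac1{1-\sigma}\sum_jm_ju_j.$$

This point lies in $C$, because $m_n\to0$.

Next, $u_n=(1,\dots,1)$ and $m_n=\alpha\eta t_n$ for $n\le J$. Indeed, if this holds before step $n\le J$, then (3.11) gives $S_n=\eta(1-t_n)\le1-t_J<y$. So the last entry of $\nu_n$ is positive too, and $h(\nu_n)-\gamma=M\eta t_n$.

If $\mu_\infty=p$, adding the first and last entries of $x-\mu_\infty$ would give

$$1+y=\frac1{1-\sigma}\sum_jm_j\big(1+(u_j)_M\big)\ge\frac{2\alpha\eta}{1-\sigma}\sum_{j\le J}t_j=2\eta(1-\hat t_{J+1}).$$

This contradicts (3.12). $\square$

**Remark 3.3.** Without inertia, (3.7) reads $\alpha\le1/2$. So $1/2$ is the largest Mann parameter that is exact in all dimensions, and it loses this property under any positive constant inertia. For every $\sigma<1$, condition (3.7) holds when $\alpha$ is small enough.

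## 4. Application to the training problem in data classification

In [19], the output weights of an extreme learning machine are sought as a solution of

$$\min_{\|\omega\|_1\le\gamma}f(\omega),\qquad f(\omega)=\tfrac12\|\mathcal A\omega-\mathcal T\|^2,\tag{4.1}$$

where $\mathcal A\ne0$ is the hidden layer matrix and $\mathcal T$ is the target vector. The scheme (1.3) is applied with $c=\|\cdot\|_1-\gamma$ and $q=\frac12\|\cdot-\mathcal T\|^2$. When the minimum in (4.1) is positive, $\Omega$ is empty and the convergence theorem of [19] does not apply. One half-space step per gradient step may then be insufficient.

**Proposition 4.1.** *Apply (1.3) in this setting with $u_n=\operatorname{sign}\nu_n$, $\sigma_n\in[0,1)$, $\liminf\alpha_n>0$ and $\liminf\lambda_n>0$. If $\mu_n\to\omega$, then all nonzero entries of $\nabla f(\omega)$ have the same modulus.*

*Proof.* For this $q$ we have $(I-P_{Q_n})\mathcal A\nu_n=\frac12(\mathcal A\nu_n-\mathcal T)$. Hence $z_n-\nu_n=-\frac12\lambda_n\nabla f(\nu_n)-s_nu_n$ for some $s_n\ge0$. Also $\nu_n\to\omega$ and $z_n-\nu_n=(\mu_{n+1}-\nu_n)/\alpha_n\to0$. So $\nabla f(\omega)$ lies on one of the finitely many lines spanned by vectors in $\{-1,0,1\}^M$. $\square$

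For example, take $\mathcal A=I$, $\mathcal T=(12,12,1)$ and $\gamma=4$. The gradient at the minimizer is $-(10,10,1)$, so no such run converges to the minimizer. We therefore repeat the half-space step.

**Algorithm 4.2.** CQ algorithm with repeated inertial Mann steps

**Initialization:** Take $\omega_1\in\mathbb R^M$, $\lambda\in(0,2/\|\mathcal A\|^2)$ and positive integers $n_k$. For $k\ge1$, perform the following steps.

**Step 1.** Compute $y_k=\omega_k-\lambda\nabla f(\omega_k)$.

**Step 2.** Run Algorithm 3.1 from $x=y_k$ with $h=\|\cdot\|_1$, $u_n=\operatorname{sign}\nu_n$ and constant parameters $(\sigma,\alpha)$. Set $\omega_{k+1}=\mu_{n_k+1}$.

**Theorem 4.3.** *Let $\sigma\in[0,1)$, $\alpha\in(0,1]$ and $n_k/\log k\to\infty$. Algorithm 4.2 converges to a solution of (4.1) for every choice of $M$, $\mathcal A$, $\mathcal T$, $\gamma$, $\lambda$ and $\omega_1$ if and only if (3.7) holds.*

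*Proof.* Assume (3.7). The map $S=P_C(I-\lambda\nabla f)$ is averaged, and its fixed points are the solutions of (4.1); see [4]. Let $\omega^*$ be a solution, and put

$$\epsilon_k=\sqrt M\,(1-\alpha/M)^{n_k},\qquad\Delta_k=\|\omega_k-\omega^*\|+\lambda\|\nabla f(\omega^*)\|.$$

Then $\sum_k\epsilon_k<\infty$. Theorem 3.8(i) and nonexpansiveness of $I-\lambda\nabla f$ give

$$\|\omega_{k+1}-S\omega_k\|\le\epsilon_k\|y_k-P_Cy_k\|\le\epsilon_k\|y_k-\omega^*\|\le\epsilon_k\Delta_k.$$

Thus $\Delta_{k+1}\le(1+\epsilon_k)\Delta_k$, and $\{\Delta_k\}$ is bounded. The errors are therefore summable, and Lemma 2.3 applies.

If (3.7) fails, take $M$, $\gamma$ and $x$ from Theorem 3.8(ii), and put $\mathcal A=I$, $\mathcal T=x$ and $\lambda=1$. Then $y_k=x$ for every $k$. Since $n_k\to\infty$, the sequence $\{\omega_k\}$ converges to a point different from the unique solution $P_Cx$. $\square$

Theorem 4.3 concerns which point is computed, and we make no claim about speed. The projection onto the $\ell_1$ ball can also be found by fast direct methods [11].

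## 5. Conclusions

The Mann parameter in a relaxed CQ step affects which feasible point is reached. For gauge constraints in finite dimensions and without inertia, the limit is always the nearest point exactly when the dual ball is perfectly centered and $\alpha\le\alpha^*(K)$. For $\ell_1$ balls, condition (3.7) gives the exact dimension-free region with inertia. For other gauges our inertial bound is only sufficient. Their exact inertial regions, and constraints not given by a gauge, are not determined here.
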